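# How assessment costs determine the difficulty of learning dynamic treatment regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cost-aware dynamic treatment regime decides at each stage which covariates to buy and then which treatment to give. In this work, we determine how the prices affect the amount of data needed to learn such a regime. For discrete covariates with enough levels and an arbitrary joint law, we find the minimax regret for every sample size, menu and price list, up to a factor depending only on the number of stages and the logarithm of the menu size. Prices enter through a product with one factor per stage, rather than through their sum. Q-learning attains the bound after an explicit screening of the menus. When each covariate has $m$ levels and a small price $c$, we obtain the exact limit of the minimax regret. With two stages, it vanishes at the sample size $m^{(5/4+o(1))/c}$. For smooth continuous covariates, the prices determine the dimension in the minimax rate.

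## 1 Introduction

A dynamic treatment regime (DTR) chooses a treatment at each of several stages from what is then known about an individual (Murphy, 2003; Zhao et al., 2015). Most of the literature regards this information as free. Chen and Zhang (2025) attach a price to it. Before each treatment, their regimes select a set of covariates from a menu, and performance is measured by profit, the mean outcome net of costs. The training records are complete, and only future individuals are charged.

Their balanced Q-learning method fits linear contrast functions, and its regret is bounded in terms of a margin exponent and a misspecification error. The prices are held fixed and disappear into the constants. This leaves a basic question: *given the menus and the prices, how much data does it take to learn the optimal regime?* A large panel of tests is hard to learn how to use, but this cannot matter if the panel is too expensive to buy. One might guess that a sequence of assessments becomes irrelevant once its total price exceeds the most that information can be worth. This guess fails already with two stages.

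Without assessment costs, distribution-free regret is well understood. For rules defined on $M$ covariate cells, it has order $\sqrt{M/n}$ (Manski, 2004; Kitagawa and Tetenov, 2018), and Sakaguchi (2021) treats dynamic rules. Applied to the present problem, such bounds count the cells of the largest available sets and ignore their prices.

A related line of research concerns costly features in prediction. Greiner et al. (2002) learn classifiers that perform a bounded number of tests. Rezvan et al. (2026) show that about $m^k/\varepsilon^2$ records suffice for regret $\varepsilon$ when the predictor is given and at most $k$ features with $m$ levels may be acquired. Zhou et al. (2026) bound the regret of doubly robust sequential testing by stagewise regression errors, and Bingham (2026) relates cost penalties to budgets for an information criterion. To our knowledge, no earlier work gives the minimax regret of a DTR as a function of its assessment prices.

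In this work, we show that a sequence of assessments with prices $x_1,\dots,x_T$ matters through the number
$$G=B_1\prod_{t=1}^T\Big(1-\frac{x_t}{B_t}\Big)_+,\qquad B_t=1-2^{-(T-t+1)},$$
for outcomes in $[0,1]$. If the assessments create $M$ cells, they contribute $\min\{G,\sqrt{GM/n}\}$ to the minimax regret, and the largest contribution determines its order. We also obtain leading constants, and the minimax rate for smooth continuous covariates.

Several ingredients are classical. The value of perfect information bounds what a test can be worth (Howard, 1966). Comparison with immediate stopping underlies truncation bounds for Bayes sequential procedures (Hoeffding, 1960; Ray, 1965). The expression $\sqrt{GM/n}$ has the form of a small-loss rate in classification (Devroye and Lugosi, 1995), although here no bound on the optimal loss is assumed. Our lower bounds combine additive secret sharing (Karnin et al., 1983) with Assouad's method (Tsybakov, 2009).

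**Organization.** Section 2 sets up the problem. Section 3 bounds the profit lost by excluding assessments and derives an algorithm from this bound. Section 4 states the minimax results, Section 5 illustrates them, and Section 6 discusses their limits. The proofs are in the supplementary material.

## 2 Problem Formulation

We use the protocol of Chen and Zhang (2025) with $T$ stages. Their presentation has $T=2$.

**Notation.** We write $x_+=\max(x,0)$, $I(\cdot)$ for an indicator and $|j|$ for the size of a set. A maximum over an empty set is zero.

**Observed data.** We observe $n$ independent copies of $(\mathbf S_1,A_1,\dots,\mathbf S_T,A_T,Y)$, with covariate vectors $\mathbf S_t$ and treatments $A_t\in\{0,1\}$. For $a\in\{0,1\}^T$, the potential variables are $\mathbf S_t(a_1,\dots,a_{t-1})$ and $Y(a)\in[0,1]$. Their joint law is $P$. Treatment costs are absorbed into the outcome before it is scaled to $[0,1]$. Unless stated otherwise, each covariate takes values in $\{0,\dots,m-1\}$, where $m\ge2$.

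**Test data.** At stage $t$, a new individual from $P$ reveals the coordinates of $\mathbf S_t$ in a fixed set $l_t$ at no charge. The regime chooses a set $J_t$ of further coordinates from a menu $\mathcal J_t$, observes them, and assigns $A_t$. Each choice may depend on everything the regime has observed.

We call $\mathbf j=(j_1,\dots,j_T)\in\prod_t\mathcal J_t$ a *plan*. It has
$$M(\mathbf j)=m^{\sum_t(|l_t|+|j_t|)}$$
covariate cells. We write $M_0$ for this number when every $j_t$ is empty.

**The utility and cost.** The set $j$ has the known price $C_t(j)$ at stage $t$, and
$$\mathrm{Profit}(\pi)=E\Big\{Y(A_1,\dots,A_T)-\sum_tC_t(J_t)\Big\}.$$
The *loss* of $\pi$ is $1-\mathrm{Profit}(\pi)$. A profit-maximizing regime $\check\pi$ exists by backward induction, and $\mathrm{Regret}(\pi)=\mathrm{Profit}(\check\pi)-\mathrm{Profit}(\pi)$.

**Assumption 1** (Sequential randomization). (a) The observed variables are the potential variables under the treatments received. (b) Each treatment is independent of the potential variables given the observed past. (c) The conditional probability $g_{ti}$ of the treatment received by individual $i$ at stage $t$ is known, and $\prod_tg_{ti}\ge\eta$ for some $\eta\in(0,2^{-T}]$.

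**Assumption 2** (Prices). Each menu contains $\emptyset$, $C_t(\emptyset)=0$, and $C_t(j)\le C_t(j')$ whenever $j\subseteq j'$.

Our object of study is the minimax regret
$$\mathcal R_n=\inf_{\hat\pi}\ \sup\ E\{\mathrm{Regret}(\hat\pi)\},$$
where the supremum is over all laws $P$ and all designs satisfying Assumption 1. No working model, sparsity or margin condition is imposed.

## 3 Screened Q-learning

Section 3.1 determines how much profit can depend on a plan. Section 3.2 uses the answer to remove plans before the data are examined.

### 3.1 The Optimal Restricted Regime

At stage $t$ there are $2^{T-t+1}$ ways to complete the treatment sequence. Guessing finds the best one with probability $2^{-(T-t+1)}$, so information is worth at most $B_t=1-2^{-(T-t+1)}$. We define the *stake* of a plan as
$$G(\mathbf j)=B_1\prod_{t=1}^T\Big\{1-\frac{C_t(j_t)}{B_t}\Big\}_+.\tag{3.1}$$

Leading constants require a variant. Suppose $G(\mathbf j)>0$. Let $x_t=C_t(j_t)$, and let $\tau$ be the last stage with $j_t\neq\emptyset$, or $\tau=1$ if there is none. Set
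$$p_t=\min\Big\{1,\frac{B_t-x_t}{B_{t+1}}\Big\}\ \ (t<\tau),\qquad p_\tau=1-\frac{x_\tau}{B_\tau},\qquad \underline G(\mathbf j)=B_\tau\prod_{t\le\tau}p_t.\tag{3.2}$$
Let $\underline G=0$ when $G=0$. Omitting the truncation at 1 in (3.2) gives $G$. Moreover, $p_t\ge1-x_t/B_t$ and $B_\tau\ge1/2$. Hence
$$G/2\le\underline G\le G.$$

An *exclusion set* $\mathcal F$ is a set of plans that omits the empty plan and is closed under enlarging any of the sets $j_t$. The plans exceeding a hard budget are an example. Let $\Gamma_P(\mathcal F)$ be the smallest regret of a regime that never follows a plan in $\mathcal F$.

**Theorem 3.1.** *Let Assumption 2 hold, and let $\mathcal F$ be an exclusion set.*

*(a) For every law $P$, with discrete or continuous covariates, $\Gamma_P(\mathcal F)\le\max_{\mathbf j\in\mathcal F}G(\mathbf j)$. If $T=2$, the same holds with $\underline G$ in place of $G$.*

*(b) If $m\ge2^{2T+1}$, some law satisfies $\Gamma_P(\mathcal F)\ge\max_{\mathbf j\in\mathcal F}\underline G(\mathbf j)$.*

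For two stages, this is the exact worst-case cost of any exclusion set. The product form arises because earlier payments are sunk. A high first-stage price limits the share of individuals whose treatment can remain in doubt afterwards. It does not limit what is then worth spending on each of them.

### 3.2 Algorithm

A *stage-$t$ history* $v$ lists the sets, observed values and treatments of stages $1,\dots,t-1$, together with the values on $l_t$. We allow $t=T+1$, with $l_{T+1}=\emptyset$. The *plan of $v$* consists of its sets followed by empty sets. Let $P(v)$ be the probability that the potential covariates, under the treatments in $v$, take the values in $v$. Define
$$\omega_i(v)=\frac{I(\text{record }i\text{ agrees with the values and treatments in }v)}{\prod_{s<t}g_{si}}.$$
Under Assumption 1, $E\{\omega_i(v)\}=P(v)$. At stage $T+1$ we also have $E\{\omega_i(v)(1-Y_i)\}=P(v)E\{1-Y(a)\mid v\}$. These identities hold even if the design depends on covariates that the regime does not buy.

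**Algorithm 1** (Screened Q-learning).

*Input:* the observations and an exclusion set $\mathcal F$ containing every plan with $G=0$.

1. For each stage-$(T+1)$ history, set $\widehat V(v)=n^{-1}\sum_i\omega_i(v)(1-Y_i)$.
2. For $t=T,\dots,1$ and each stage-$t$ history $v$, consider the sets $j\in\mathcal J_t$ that keep the plan outside $\mathcal F$. Compute
$$\widehat Q(v,j)=\frac{C_t(j)}n\sum_i\omega_i(v)+\sum_{\mathbf s_j}\ \min_{a_t}\ \sum_{\mathbf s_{l_{t+1}}}\widehat V(v,j,\mathbf s_j,a_t,\mathbf s_{l_{t+1}}),\qquad \widehat V(v)=\min_j\widehat Q(v,j).$$
3. Return the regime $\hat\pi$ that makes the minimizing choices.

The output minimizes an unbiased estimate of the loss among regimes avoiding $\mathcal F$. Let $N$ be the number of plans with $G>0$. Histories matched by no record have value zero, so at most $nN$ histories per stage need to be visited.

## 4 Theoretical Results

Define
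$$\rho(\delta)=\max_{\mathbf j}\ \min\Big\{G(\mathbf j),\sqrt{G(\mathbf j)M(\mathbf j)\,\delta}\Big\},\qquad \delta_n=\frac{2\{1+\log(2^TN)\}}{\eta n}.$$
The following theorem is our main result.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold. For all $n$, all menus and all prices,*
$$\frac{4^{-T}}{23}\,\rho\Big(\frac1{\eta n}\Big)\ \le\ \mathcal R_n\ \le\ 16(T+1)^2\rho(\delta_n),$$
*where the lower bound requires $m\ge2^{T+1}$. If $M_0\delta_n\le B_1$, Algorithm 1 with $\mathcal F=\{\mathbf j:M(\mathbf j)\delta_n>G(\mathbf j)\}$ attains the upper bound. Otherwise, any regime that buys nothing attains it.*

The two sides differ by at most $\sqrt{\log(2N)}$ times a constant depending on $T$. For menus of bounded size, the order is therefore exact, uniformly over prices, panel sizes, $\eta$ and $n$. The screening rule needs no tuning: a plan is kept when its stake is at least $\delta_n$ times its number of cells.

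When the regret is not small, we can also identify its leading constant.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1)$ satisfy $M_0\delta_n\le\varepsilon^2$. Then*
$$(1-\varepsilon)\max_{M(\mathbf j)\ge4^TM_0n/\varepsilon}\underline G(\mathbf j)\ \le\ \mathcal R_n\ \le\max_{M(\mathbf j)>\varepsilon^2/\delta_n}G(\mathbf j)+(T+1)\varepsilon,$$
*where the lower bound requires $m\ge2^{T+1}$. If $T=2$, the upper bound holds with $\underline G$ in place of $G$.*

Thus, with two stages, having $n$ records costs essentially as much as being forbidden to use plans with more than about $n$ cells.

We next allow every subset to be bought at a common price per covariate, as in the second stage of Model 3 of Chen and Zhang (2025). Here the constant is exact for all $T$ and all $m\ge2$.

**Theorem 4.3.** *Let Assumption 1 hold, with $T$, $m\ge2$, $\eta$ and the $|l_t|$ fixed. Let each menu consist of all subsets of $d$ covariates, with $C_t(j)=c|j|$. Suppose that $n\to\infty$, $c\log_mn\to b\in(0,\infty)$, $d\ge1/c$ and $\log d=n^{o(1)}$. Then*
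$$\mathcal R_n\to\Psi_T(b):=\max\Big\{B_1\prod_t(1-x_t/B_t)_+:\ x_t\ge0,\ \sum_tx_t\ge b\Big\}.$$
*The limit is zero if and only if $b\ge T-1+2^{-T}$. For two stages,*
$$\Psi_2(b)=\begin{cases}3/4-b,&b\le1/4,\\ \tfrac12(5/4-b)^2,&1/4\le b\le5/4,\\ 0,&b\ge5/4.\end{cases}$$

In a two-stage problem, the optimal regime spends at most $3/4$ on average, and the outcome has range 1. Nevertheless, vanishing regret requires enough data to tabulate $5/(4c)$ covariates.

Finally, we consider continuous covariates. Let $\mathcal R_n^{\beta}$ be the minimax regret over laws satisfying the following condition.

**Assumption 3** (Smoothness). All covariates lie in $[0,1]$. For each $a$, the vector of potential covariates has a density $f_a$. Both $f_a$ and the regression function $\mu_a$ of $Y(a)$ on this vector have Hölder norm of order $\beta>0$ at most $H$.

**Theorem 4.4.** *Let Assumptions 1–3 hold, with everything except $n$ fixed and with $H$ sufficiently large. Suppose that*
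$$D=\sum_{t=1}^T\Big[|l_t|+\max\{|j|:j\in\mathcal J_t,\ C_t(j)<B_t\}\Big]\ge1.$$
*Then $\mathcal R_n^\beta\asymp n^{-\beta/(2\beta+D)}$.*

This is the usual rate for nonparametric classification (Yang, 1999), with a dimension selected by the prices. For two stages with a common price $c$ and at least $1/c$ priced covariates per stage,
$$D=|l_1|+|l_2|+\lceil3/(4c)\rceil+\lceil1/(2c)\rceil-2.$$

## 5 Numerical illustration

Take $T=2$ and one panel per stage. Table 1 evaluates Theorem 3.1 when the excluded plan is to buy both panels. The entries are exact.

| First price | Second price | Total price | Worst-case profit lost |
|---|---|---|---|
| 0.30 | 0.25 | 0.55 | 0.225 |
| 0.05 | 0.50 | 0.55 | 0 |
| 0.625 | 0.375 | 1.00 | 0.03125 |
| 0.80 | 0.20 | 1.00 | 0 |
| 0.70 | 0.45 | 1.15 | 0.005 |

*Table 1: The cost of never buying both panels.*

For the last row, suppose that exactly one of the four treatment sequences succeeds and that all are equally likely. The first panel identifies the sequence for 90% of individuals, and only its first treatment for the rest. The second panel, read together with the first, resolves the remaining cases. Buying nothing, or only the first panel, gives profit $0.25$. Adding the second panel when needed gives $1-0.70-0.1\times0.45=0.255$. It is thus optimal to spend $1.15$ on one individual in ten.

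In the MIMIC-III analysis of Chen and Zhang (2025), the most expensive panel costs at most about $0.22$ on the survival scale. Setting treatment costs aside, every plan then has a positive stake. The prices alone do not reduce the dimension in that application, so further structure, such as their linear models, is needed.

## 6 Discussion

We have expressed the minimax regret of cost-aware DTRs through one number per plan, computed from the price list. The same number tells the analyst which plans to discard at a given sample size.

Some gaps remain. We have not determined the exact dependence on $T$ or on the size of very large menus. For $T\ge3$ and general prices, the leading constant is known only within a factor of two. The finite-sample lower bounds need $m\ge2^{T+1}$, although Theorem 4.3 does not. We also assume known treatment probabilities. Without them, adjustment for covariates that are never bought brings its own curse of dimensionality (Robins and Ritov, 1997). A useful extension would incorporate a known bound on treatment effects, under which lower prices would suffice to remove plans.

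# Supplementary Material

Section S1 constructs the law from which all lower bounds are derived. Section S2 proves the theorems.

## S1 Construction of the least favorable laws

Fix a plan $\mathbf j$ with $G(\mathbf j)>0$, and take $x_t,\tau,p_t$ from (3.2). Call stage $t$ *active* if $j_t\ne\emptyset$. For $z\in\{0,1\}^T$, let $z^{[t]}$ be $z$ with its first $t-1$ coordinates set to zero.

**Outcomes.** Each active stage has a *message* $(F_t,\zeta_t)$. Its flag $F_t$ is Bernoulli$(p_t)$, and $\zeta_t$ is uniform on $\{0,1\}^T$. There is also a hidden uniform vector $\zeta_*$. All of these are independent. Let $\mathcal E$ be the event that all flags equal 1. Since $p_t=1$ at inactive stages $t\le\tau$,
$$P(\mathcal E)=\prod_{t\le\tau}p_t=\underline G(\mathbf j)/B_\tau\ge G(\mathbf j).$$
Set $Y(a)=I(a=\xi)$, where
$$\xi=\sum_{t\text{ active}}I(\text{all flags before stage }t\text{ equal }1)\,\zeta_t^{[t]}+I(\mathcal E)\,\zeta_*^{[\tau]}\pmod 2.$$

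**Covariates.** Let $m\ge2^{T+1}$. Divide $\{0,\dots,m-1\}$ into $2^{T+1}$ classes, one per message, each of size at least $m/2^{T+2}$. Given the message, the covariates in $j_t$ are uniform among the strings whose sum modulo $m$ lies in its class. This encoding has three properties:

- The full string determines the message.
- Any proper subset of the string is independent of the message.
- Given $F_t=1$, each string has probability at most $4m^{-|j_t|}$.

The strings of different stages are independent. The free covariates are independent and uniform, and all remaining covariates are constant. Treatments do not affect covariates. Call this law $P_0$.

Let $\pi_0$ buy $j_t$ whenever all earlier flags equal 1. At stage $s$, it assigns coordinate $s$ of the sum of the vectors $\zeta_t^{[t]}$ read so far. Off $\mathcal E$, it always succeeds. On $\mathcal E$, its first $\tau-1$ treatments are correct.

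**Lemma S1.1.** *The regime $\pi_0$ is optimal under $P_0$.*

*Proof.* If no stage is active, $\xi$ is uniform and independent of the covariates, and the claim is clear.

Otherwise, for active $t$, let $\kappa_t$ be the loss of $\pi_0$ from stage $t$ onward, given that all earlier flags equal 1. Then $\kappa_\tau=x_\tau+p_\tau B_\tau=B_\tau$. If $t'$ is the next active stage after $t$, backward induction gives
$$\kappa_t=x_t+p_t\kappa_{t'}\le x_t+p_tB_{t+1}\le B_t.$$

Consider any regime. Condition on all covariates of earlier stages and on the free covariates of stage $t$, with all earlier flags equal to 1. We claim that its loss from stage $t$ onward is at least $\kappa_t$.

If it omits a covariate of $j_t$, then $\zeta_t$ is independent of its observations, the flags and the other vectors, taken jointly. Its success probability is at most $1-B_t$, so its loss is at least $B_t\ge\kappa_t$.

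Otherwise it pays at least $x_t$, by Assumption 2. With probability $p_t$ the flag equals 1. The remaining loss is then at least $\kappa_{t'}$ by induction, or at least $B_\tau$ if $t=\tau$. This proves the claim, and applying it at the first active stage proves the lemma. ∎

## S2 Proof of the main results

For a stage-$t$ history $v$, let $Y_v^*$ be the maximum of $Y(a)$ over the sequences that extend the treatments in $v$. Averaging over these $2^{T-t+1}$ sequences shows that some fixed sequence $a$ satisfies
$$E\{Y(a)\mid v\}\ge(1-B_t)E(Y_v^*\mid v).\tag{S2.1}$$
It can be assigned without any further purchase.

### Proof of Theorem 3.1

**(a)** Consider a stage-$t$ history $v$ reached by $\check\pi$ whose plan is outside $\mathcal F$. Let $L_v$ be the minimum of
$$E\Big\{Y_v^*-Y(A_1,\dots,A_T)+\sum_{s\ge t}C_s(J_s)\ \Big|\ v\Big\}$$
over all continuations. Let $\widetilde L_v$ be the minimum over continuations avoiding $\mathcal F$. By (S2.1), $L_v\le\widetilde L_v\le B_t$.

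Let $\theta_v$ be the maximum of $\prod_{s\ge t}\{1-C_s(j_s)/B_s\}_+$ over the plans in $\mathcal F$ whose first $t-1$ sets are those of $v$. We prove by backward induction that
$$L_v\ge(1-\theta_v)\widetilde L_v.\tag{S2.2}$$
At stage $T+1$ both sides vanish. At stage $t\le T$, let $\check\pi$ buy a set at price $x$, so that $x\le L_v\le B_t$.

If this purchase, followed by empty sets, gives a plan in $\mathcal F$, then $\theta_v\ge1-x/B_t$. In that case $L_v\ge x\ge(x/B_t)\widetilde L_v$ proves (S2.2).

Otherwise, a restricted regime may copy both stage-$t$ decisions of $\check\pi$. Let $v'$ be the next history and $z=E(Y_v^*-Y_{v'}^*\mid v)\ge0$. Then
$$L_v=x+z+E(L_{v'}\mid v),\qquad \widetilde L_v\le x+z+E(\widetilde L_{v'}\mid v).\tag{S2.3}$$
All these histories $v'$ share one value $\theta'=\theta_{v'}\le1$. By induction,
$$L_v\ge x+z+(1-\theta')(\widetilde L_v-x-z)\ge(1-\theta')\widetilde L_v+\theta'x\ge\{1-\theta'(1-x/B_t)\}\widetilde L_v.\tag{S2.4}$$
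Since $\theta_v\ge\theta'(1-x/B_t)$, this proves (S2.2). At stage 1 it gives $\widetilde L_v-L_v\le B_1\theta_v=\max_{\mathcal F}G$. Averaging over $v$ proves the first claim.

Now let $T=2$, and let $\check\pi$ buy $j_1$ at a stage-1 history $v$. If $(j_1,\emptyset)\in\mathcal F$, then $\widetilde L_v-L_v\le B_1-x=\underline G(j_1,\emptyset)$. Otherwise, (S2.4) bounds this difference by $\theta'(B_1-x)$, while (S2.2) and (S2.3) bound it by $\theta'B_2$. If $\theta'>0$, the smaller bound equals $\underline G(j_1,j_2)$ for the plan attaining $\theta'$.

**(b)** Take $\mathbf j\in\mathcal F$ with $G(\mathbf j)>0$, and construct $P_0$ with $2^{T+1}$ levels. Attach to each covariate in $j_1,\dots,j_T$ an independent uniform vector in $\{0,1\}^T$. This needs $2^{2T+1}$ levels and does not affect Lemma S1.1. Obtain $P$ by making $\zeta_*$ the sum of the attached vectors modulo 2.

A regime avoiding $\mathcal F$ always misses at least one attached vector. Hence $\zeta_*$ is uniform and independent of its observations and the messages, so it has the same profit under $P$ as under $P_0$. This profit is at most that of $\pi_0$.

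An unrestricted regime can follow $\pi_0$ and, on $\mathcal E$, compute $\zeta_*$ at stage $\tau$. It gains an additional $B_\tau P(\mathcal E)=\underline G(\mathbf j)$. ∎

### Two lemmas

Before proving Theorem 4.1, we decompose the loss. Let $\pi$ follow only plans with $G>0$, and let $\mathcal H_t(\pi)$ be its stage-$t$ histories with $P(v)>0$. Write $G_v$ and $M_v$ for the stake and cell count of the plan of $v$. If $\pi$ pays $x_v$ at $v$, set
$$\ell_v=P(v)x_v\quad(t\le T),\qquad \ell_v=P(v)E\{1-Y(a)\mid v\}\quad(t=T+1).$$
The loss of $\pi$ is the sum of these terms. The first lemma shows that a regime with small regret incurs little loss after a plan with small stake.

**Lemma S2.1.** *There are $\ell_v',\ell_v''\ge0$ with $\ell_v\le\ell_v'+\ell_v''$ such that, for every $t\le T+1$,*
$$\sum_{v\in\mathcal H_t(\pi)}\frac{\ell_v'}{G_v}\le7,\qquad\sum_{v\in\mathcal H_t(\pi)}\ell_v''\le15\,\mathrm{Regret}(\pi).$$

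*Proof.* Let $\lambda_v\in[0,1]$ be the smallest conditional loss from $v$ onward, over all continuations. For $t\le T$, let $y=E(\lambda_{v'}\mid v)$, where $v'$ is the next history under $\pi$. Put $e_v=x_v+y-\lambda_v\ge0$, and put $e_v=0$ at stage $T+1$. Telescoping gives
$$\sum_t\sum_{v\in\mathcal H_t(\pi)}P(v)e_v=\mathrm{Regret}(\pi).$$

Write $B=B_t$. Since $E(Y_v^*\mid v)\ge1-y$, (S2.1) gives $\lambda_v\le B+(1-B)y$. Equivalently,
$$By\le B-x_v+e_v.$$
If $\lambda_v\ge B$, multiply this inequality by $\lambda_v$. If $\lambda_v<B$, use instead the identity $By=B\lambda_v-Bx_v+Be_v$. In both cases,
$$B^2y\le(B-x_v)\lambda_v+e_v.$$
Let $w_v=P(v)\lambda_v$ and $\gamma_v=(1-x_v/B_t)/B_t$. As $B_t\ge1/2$, the successors $v'$ of $v$ satisfy
$$\sum_{v'}w_{v'}\le\gamma_vw_v+4P(v)e_v.\tag{S2.5}$$

Set $\ell_v'=w_v$ at stage 1. Given $\ell_v'$, choose $\ell_{v'}'\in[0,w_{v'}]$ with sum $\min\{\sum_{v'}w_{v'},\gamma_v\ell_v'\}$. Using $G_{v'}=(1-x_v/B_t)G_v$ and (S2.5), we obtain
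$$\sum_{v'}\frac{\ell_{v'}'}{G_{v'}}\le\frac{\ell_v'}{B_tG_v},\qquad \sum_{v'}(w_{v'}-\ell_{v'}')\le\frac{w_v-\ell_v'}{B_t}+4P(v)e_v.$$
Now $\prod_tB_t\ge\prod_{k\ge1}(1-2^{-k})>2/7$, and $\sum\ell_v'/G_v\le1/B_1\le2$ at stage 1. Therefore, at every stage, $\sum\ell_v'/G_v\le7$ and $\sum(w_v-\ell_v')\le14\,\mathrm{Regret}(\pi)$.

Finally, $\ell_v\le w_v+P(v)e_v$. The lemma follows with $\ell_v''=w_v-\ell_v'+P(v)e_v$. ∎

**Lemma S2.2.** *The output of Algorithm 1 satisfies*
$$E\{\mathrm{Regret}(\hat\pi)\}\le\Gamma_P(\mathcal F)+\sum_{t=1}^{T+1}\Big\{\delta_n\,E\sum_{v\in\mathcal H_t(\hat\pi)}M_v\ell_v\Big\}^{1/2}.$$

*Proof.* Let $\hat\ell_v$ be the weighted estimate of $\ell_v$. The estimated loss of $\hat\pi$ is at most that of the best regime avoiding $\mathcal F$, and the latter estimate is unbiased. Hence
$$E\{\mathrm{Regret}(\hat\pi)\}\le\Gamma_P(\mathcal F)+\sum_tE\sum_{v\in\mathcal H_t(\hat\pi)}(\ell_v-\hat\ell_v).$$

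For independent copies of $X\ge0$ with mean $\mu$, the sample mean satisfies
$$\Pr(\mu-\bar X>s)\le\exp\{-ns^2/(2EX^2)\}$$
(Maurer, 2003). Apply this to $X=\omega_i(v)$ if $t\le T$, and to $X=\omega_i(v)(1-Y_i)$ if $t=T+1$. In both cases $EX^2\le\mu/\eta$. Thus
$$Z_v=\eta n(\mu-\bar X)_+^2/(2\mu)$$
satisfies $\Pr(Z_v>z)\le e^{-z}$, where $Z_v=0$ if $\mu=0$. This variable does not depend on the regime. Since $x_v\le1$,
$$\ell_v-\hat\ell_v\le\{2\ell_vZ_v/(\eta n)\}^{1/2}.\tag{S2.6}$$

Let $\mathbf U$ be an auxiliary uniform string of values for all covariates, independent of the data. A history $v$ agrees with $\mathbf U$ with probability at least $1/M_v$, and at most one member of $\mathcal H_t(\hat\pi)$ agrees with it. Consequently,
$$\sum_{v\in\mathcal H_t(\hat\pi)}\frac{Z_v}{M_v}\le E_{\mathbf U}\max_vZ_v,$$
where the maximum runs over all stage-$t$ histories that agree with $\mathbf U$ and have positive stake.

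For fixed $\mathbf U$, such a history is determined by its sets and treatments, so there are at most $2^TN$ of them. A union bound shows that the right side has expectation at most $1+\log(2^TN)$. Summing (S2.6) and applying the Cauchy–Schwarz inequality completes the proof. ∎

### Proof of Theorem 4.1

**Step 1: Upper bound.** Write $\rho=\rho(\delta_n)$. If $M_0\delta_n>B_1$, then $\rho\ge1/2$, while a regime that buys nothing has regret at most 1.

Otherwise, the stated $\mathcal F$ is an exclusion set by Assumption 2. Excluded plans have $G\le\rho$, so $\Gamma_P(\mathcal F)\le\rho$ by Theorem 3.1. Retained plans have $M\delta_n\le\sqrt{GM\delta_n}\le\rho$. By Lemma S2.1,
$$\delta_n\sum_{v\in\mathcal H_t(\hat\pi)}M_v\ell_v\le\rho^2\sum_v\frac{\ell_v'}{G_v}+\rho\sum_v\ell_v''\le7\rho^2+15\rho\,\mathrm{Regret}(\hat\pi).$$
Let $z=E\{\mathrm{Regret}(\hat\pi)\}/\rho$. Lemma S2.2 gives
$$z\le1+(T+1)\sqrt{7+15z}\le1+\tfrac12\big(z+\tfrac7{15}\big)+\tfrac{15}2(T+1)^2.$$
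Hence $z\le16(T+1)^2$.

**Step 2: Lower bound.** Fix $\mathbf j$ with $G=G(\mathbf j)>0$, write $M=M(\mathbf j)$, and take $P_0$ from Section S1. Let $\mathbf X$ collect the covariates in all the sets $l_t\cup j_t$, and let $\mathcal X$ be the set of its values on $\mathcal E$. Each $\mathbf x\in\mathcal X$ has probability $P(\mathbf x)\le4^TP(\mathcal E)/M$.

Put $u=1-B_\tau\in[2^{-T},1/2]$. On $\mathcal X$, the mean of $Y(a)$ given $\mathbf X$ is $u$ if the first $\tau-1$ treatments are correct, and zero otherwise.

For $\sigma\in\{-1,1\}^{\mathcal X}$ and $0<\varepsilon\le1/2$, define $P_\sigma$ by multiplying this mean by $1+\varepsilon\sigma(\mathbf X)a_T$ on $\mathcal X$. The outcomes remain Bernoulli. For any regime,
$$\mathrm{Profit}_\sigma(\pi)=\mathrm{Profit}_0(\pi)+u\varepsilon\sum_{\mathbf x\in\mathcal X}P(\mathbf x)\sigma(\mathbf x)\phi_\pi(\mathbf x),$$
where $\phi_\pi(\mathbf x)$ indicates that its first $\tau-1$ treatments are correct and $A_T=1$.

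Changing the last treatment of $\pi_0$ to $I\{\sigma(\mathbf X)=1\}$ on $\mathcal X$ leaves it optimal under $P_0$. Comparison with this regime yields
$$\mathrm{Regret}_\sigma(\pi)\ge u\varepsilon\sum_{\mathbf x\in\mathcal X}P(\mathbf x)\,I\big[\phi_\pi(\mathbf x)\ne I\{\sigma(\mathbf x)=1\}\big].\tag{S2.7}$$

In the training data, assign the first $T-1$ treatments by fair coins, and set $A_T=1$ with probability $2^{T-1}\eta$. This satisfies Assumption 1. A record at $\mathbf x$ receives a perturbed sequence with probability $2^{T-\tau}\eta=\eta/(2u)$.

The Bernoulli laws with means $u(1\pm\varepsilon)$ have $\chi^2$ divergence at most $32u\varepsilon^2$. So the sample laws for two sign vectors differing only at $\mathbf x$ have Kullback–Leibler divergence at most $16\eta n\varepsilon^2P(\mathbf x)$. This is at most $1/2$ for
$$\varepsilon^2=\min\Big\{\frac14,\ \frac{M}{32\cdot4^T\eta nP(\mathcal E)}\Big\}.$$
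By Pinsker's inequality, under a uniform prior on $\sigma$, every guess of $\sigma(\mathbf x)$ errs with probability at least $1/4$. From (S2.7) and $P(\mathcal E)\ge G$,
$$\mathcal R_n\ge\frac{u\varepsilon P(\mathcal E)}4\ge\frac{4^{-T}}{23}\min\Big\{G,\sqrt{\frac{GM}{\eta n}}\Big\}.$$
Maximizing over $\mathbf j$ completes the proof. ∎

### Proof of Theorem 4.2

For the upper bound, run Algorithm 1 after excluding the plans with $G=0$ or $M\delta_n>\varepsilon^2$. At each stage $\sum_v\ell_v\le1$. Lemma S2.2 therefore bounds the expected regret by $\Gamma_P(\mathcal F)+(T+1)\varepsilon$, and Theorem 3.1(a) applies.

For the lower bound, fix $\mathbf j$ with $G(\mathbf j)>0$ and assign training treatments by fair coins. Let $\mathbf X'$ collect the covariates in $j_1,\dots,j_T$. In $P_0$, replace $\zeta_*$ by $\sigma(\mathbf X')$, where $\sigma$ is a uniformly random function into $\{0,1\}^T$. For every $\sigma$, the optimal profit is at least $\mathrm{Profit}_0(\pi_0)+\underline G(\mathbf j)$, as in the proof of Theorem 3.1(b).

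Given the sample, $\sigma$ is still uniform at every value of $\mathbf X'$ that has not occurred. At those values, the posterior mean outcomes are those of $P_0$. The values in $\mathcal E$ that have occurred have total probability at most $n4^TP(\mathcal E)M_0/M(\mathbf j)$. At each of them, the success probability exceeds its value under $P_0$ by at most $B_\tau$. By Lemma S1.1,
$$\mathcal R_n\ge\underline G(\mathbf j)\Big\{1-\frac{4^TM_0n}{M(\mathbf j)}\Big\}.\tag{S2.8}$$
This proves the lower bound. ∎

### Proof of Theorem 4.3

**Step 1: The function $\Psi_T$.** It vanishes exactly when $b\ge\sum_tB_t=T-1+2^{-T}$. For smaller $b$, maximizing the concave function $\sum_t\log(B_t-x_t)$ gives $x_t=(B_t-\nu)_+$, where $\nu>0$ solves $\sum_tx_t=b$. This shows that $\Psi_T$ is continuous and gives the formula for $T=2$.

**Step 2: Upper bound.** Plans with $G>0$ use sets of size less than $1/c$. Thus $\log N\le(T/c)\log(d+1)=n^{o(1)}$, and $\delta_n=n^{-1+o(1)}$. For fixed $\varepsilon$, every plan with $M>\varepsilon^2/\delta_n$ has total price at least $b-o(1)$. Applying Theorem 4.2 and letting $\varepsilon\downarrow0$ gives $\limsup\mathcal R_n\le\Psi_T(b)$.

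**Step 3: Lower bound.** We may assume $b<\sum_tB_t$. Choose $b'\in(b,\sum_tB_t)$, take the maximizer $(x_t)$ for $b'$, and use sets of sizes $\lfloor x_t/c\rfloor$. For $t<\tau$,
$$B_t-x_t=\nu<B_\tau\le B_{t+1}.$$
Hence $\underline G=G$ for large $n$, and both tend to $\Psi_T(b')$. Also, $M/n\to\infty$. If $m\ge2^{T+1}$, the result follows from (S2.8) on letting $b'\downarrow b$.

For smaller $m$, identify messages with residues modulo $2^{T+1}$. Draw each string uniformly among those whose integer sum has the required residue. The sum of $r$ independent uniform symbols becomes uniform modulo $2^{T+1}$ as $r\to\infty$, because the symbols include 0 and 1.

Take $r=\lceil c^{-1/2}\rceil$. If a regime omits at least $r$ covariates of $j_t$, the probabilities of its observations under different messages agree up to a uniform factor $1+o(1)$. If it omits fewer, it pays at least $x_t-o(1)$. The two cases in the proof of Lemma S1.1 therefore hold with $o(1)$ errors, so $\pi_0$ is optimal up to $o(1)$.

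Given $F_t=1$, each string has probability at most $\{2+o(1)\}m^{-|j_t|}$. Thus (S2.8) also holds up to $o(1)$, which suffices. ∎

### Proof of Theorem 4.4

Here $K$ denotes constants that do not depend on $n$.

**Step 1: Upper bound.** By Theorem 3.1(a), excluding all plans with $G=0$ loses nothing. Each remaining plan observes at most $D$ coordinates. Let $q_{\mathbf j,a}$ be the integral of $f_a\{\mu_a-\sum_tC_t(j_t)\}$ over the other coordinates. Its Hölder norm is at most $K$.

Whether a regime follows $(\mathbf j,a)$ depends only on the observed coordinates. Therefore,
$$\mathrm{Profit}(\pi)=\sum_{\mathbf j,a}\int I\{\pi\text{ follows }(\mathbf j,a)\text{ at }\mathbf s\}\,q_{\mathbf j,a}(\mathbf s)\,d\mathbf s.$$

A Hölder ball of order $\beta$ on $[0,1]^D$ has sup-norm metric entropy $O(\varepsilon^{-D/\beta})$ (Kolmogorov and Tikhomirov, 1961). We can thus choose at most $\exp(K\varepsilon^{-D/\beta})$ laws such that the functions $q_{\mathbf j,a}$ of any law in the class are within $\varepsilon$ of those of a chosen law. Take an optimal regime for each chosen law, using only plans with $G>0$. One of these regimes has regret at most $K\varepsilon$.

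Select the regime with the smallest inverse-probability-weighted loss. The summands lie in $[0,(T+1)/\eta]$, so Hoeffding's inequality bounds the expected regret by
$$K\varepsilon+K(\varepsilon^{-D/\beta}/n)^{1/2}.$$
Taking $\varepsilon=n^{-\beta/(2\beta+D)}$ gives the upper bound.

**Step 2: A smooth version of $P_0$.** Take a plan with $G>0$ that observes $D$ coordinates, and call them $\mathbf X$. Halve $p_t$ at each active stage of Section S1. Then $\kappa_t\le(B_t+x_t)/2<B_t$.

Let all covariates be independent and uniform on $[0,1]$. For active $t$, let $U_t$ be the sum modulo 1 of the covariates in $j_t$. It is uniform and independent of every proper subset of them. Read the message from $U_t$ by dividing the circle into arcs with the required probabilities.

Let $\chi_t$ be a smooth function from the circle to $[0,1]$ that vanishes near the endpoints of the arcs. Let it equal 1 outside neighborhoods of these endpoints of total length $\varepsilon_0$. Multiply all mean outcomes by $\prod_t\chi_t(U_t)$, keeping the outcomes Bernoulli. The resulting regression functions are infinitely differentiable.

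Choose $\varepsilon_0$ so small that $\kappa_t+T\varepsilon_0<B_t$ for all active $t$, and that $\chi_t=1$ on part of every arc. There is then a cube $\mathcal X\subset[0,1]^D$ on which the messages are constant, all flags equal 1, and all $\chi_t$ equal 1.

For almost every $\mathbf X\in\mathcal X$, an optimal regime observes $\mathbf X$ and gives the correct first $\tau-1$ treatments. To see this, proceed forward through the stages. At an active stage, omitting a covariate of $j_t$ has conditional loss at least $B_t$, whereas following $\pi_0$ has loss at most $\kappa_t+T\varepsilon_0$. Before stage $\tau$, an incorrect treatment has loss at least 1, whereas the correct one followed by guessing has loss less than 1.

**Step 3: Lower bound.** Divide $\mathcal X$ into cubes of side $h$ with corners $\mathbf x_k$. Fix a nonzero smooth function $0\le\varphi\le1/2$ supported inside $(0,1)^D$. For signs $\sigma_k$, multiply the mean outcomes by
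$$1+a_T\sum_k\sigma_kh^\beta\varphi\{(\mathbf X-\mathbf x_k)/h\}.$$
The Hölder norms are bounded uniformly in $h\le1$, so Assumption 3 holds for large $H$.

The unperturbed means do not depend on $a_T$ in $\mathcal X$. The optimal regime of Step 2 may therefore assign $A_T=I(\sigma_k=1)$ on cube $k$ without changing its unperturbed profit. This gives (S2.7), with the sum replaced by an integral over all covariates and $\varepsilon$ replaced by $h^\beta\varphi\{(\mathbf x-\mathbf x_k)/h\}$ on cube $k$.

Changing one sign gives Kullback–Leibler divergence at most $Knh^{2\beta+D}$. Choose $h\asymp n^{-1/(2\beta+D)}$ so that this is at most $1/2$. Under a uniform prior, each sign is then guessed incorrectly with probability at least $1/4$. The expected regret is thus at least a constant multiple of $h^\beta\asymp n^{-\beta/(2\beta+D)}$. ∎
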